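# A Short Proof of Linear-Time Belief Updating in Bayes Nets with a Selector Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Domshlak and Shimony showed that a polytree Bayes network with an added "selector", a common parent that forces the value of at most one node, can be updated in linear time under arbitrary conjunctive evidence. Their proof develops sixteen types of messages. We give a short, self-contained proof with one type. The selector is absorbed into the probability tables by means of a symbol $\varepsilon$ with $\varepsilon^2=0$, and what remains is ordinary propagation on a tree. The proof covers zero probabilities and unbounded out-degree. The same substitution proves their theorem on directed-path singly connected networks, and handles $m$ independent selectors over $n$ nodes in time $O(3^m n)$.

## 1. Introduction

Exact inference in Bayes networks is NP-hard [2], but on polytrees it can be done efficiently by local message passing [7, 11]. One extra variable can spoil this structure. If a variable $S$ is a parent of all $n$ nodes of a polytree, then every arc lies on an undirected cycle. Conditioning on $S$ removes the cycles, at the price of one propagation per value of $S$. When $S$ has order $n$ values, the total time is quadratic.

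Domshlak and Shimony [4] studied the case where $S$ is a *selector*: each value of $S$ forces at most one node into a given state and leaves all other tables unchanged. Their main theorem [4, Theorem 7] says that all posterior marginals can then be found in linear time. They prove it by splitting each message according to where the selection lies relative to the current node. The resulting equations take five auxiliary theorems and an independence lemma to derive.

We show that this case analysis can be dropped. Once $S$ is summed out, the joint distribution is a sum of products in which at most one factor has been altered. A single product expands into just such a sum if each alteration is multiplied by $\varepsilon$, where $\varepsilon^2=0$. The network with a selector is therefore a network *without* a selector, over a slightly larger number system. Both this number system and propagation over it are known (see Section 5.2). The contribution here is the reduction, Lemma 1.

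Section 2 defines the problem and removes the selector. Section 3 treats null evidence. Section 4 proves the main theorem and does not depend on Section 3. We close with related work and generalizations. No outside result is needed for any of the theorems.

## 2. Problem Definition

Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$, where node $i$ stands for a variable $X_i$ with finite domain $D(X_i)$. Write $Pa(i)$ for the parents of $i$ in $G$, and $F_i=\{i\}\cup Pa(i)$ for its family. Each node has a conditional probability table $M_i(x_i\mid x_{Pa(i)})$. Here $x$ is an assignment to $X_1,\dots,X_n$, and $x_A$ is its restriction to a set $A$ of nodes. We omit the arguments of a table when they are determined by $x$.

The graph $G$ is a *polytree* if it has no undirected cycle. It is *directed-path singly connected* (DP-singly connected) if no two distinct directed paths have the same start and the same end.

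The network $\mathcal B$ consists of $G$ and a root variable $S$, the *selector*, which is an additional parent of every node. The values of $S$ are $\perp$ and the pairs $(i,a)$ with $a\in D(X_i)$.

- Given $S=\perp$, every node $j$ follows its table $M_j$.
- Given $S=(i,a)$, the variable $X_i$ equals $a$ with certainty, and every other node $j$ follows $M_j$.

The prior of $S$ is arbitrary. We put
$$q_i(a)=P(S=(i,a)),\qquad p_i=\sum_{a\in D(X_i)}q_i(a).$$
A node that the selector cannot force simply has $q_i=0$.

*Conjunctive evidence* $E$ assigns values to some of the variables. *Belief updating* is the computation of $P(X_i\mid E)$ for all $i$, assuming $P(E)>0$. An observation of $S$ just replaces its prior by a point mass, so we may assume that $E$ concerns only the $X_i$. As in [4], an arithmetic operation takes unit time.

Summing over the values of $S$ gives
$$P(x)=\Big(1-\sum_i p_i\Big)\prod_j M_j+\sum_i q_i(x_i)\prod_{j\ne i}M_j. \tag{1}$$

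To turn this into one product we use the *dual numbers*. These form the commutative ring of expressions $b+c\varepsilon$, with $b,c$ real and $\varepsilon^2=0$. Thus
$$(b+c\varepsilon)(b'+c'\varepsilon)=bb'+(bc'+cb')\varepsilon,$$
and a ring operation costs at most four real operations. Define
$$\langle b+c\varepsilon\rangle=b+c.$$
This map is additive but not multiplicative, so we apply it only at the end of a computation. Finally, define the *dual tables*
$$\widetilde M_i=M_i+\varepsilon\,\big(q_i(x_i)-p_iM_i\big). \tag{2}$$
Like $M_i$, the table $\widetilde M_i$ depends only on $x_{F_i}$.

**Lemma 1** *For every assignment $x$, we have $P(x)=\big\langle\prod_i\widetilde M_i\big\rangle$.*

**Proof:** Since $\varepsilon^2=0$,
$$\prod_i\widetilde M_i=\prod_jM_j+\varepsilon\sum_i\big(q_i(x_i)-p_iM_i\big)\prod_{j\ne i}M_j .$$
Adding the two coefficients gives Eq. 1. □

For example, take two unconnected binary nodes that are 0 unless forced. Let $S$ force exactly one of them to 1, each with probability $1/2$. Then $\widetilde M_i(1)=\varepsilon/2$ and $\widetilde M_i(0)=1-\varepsilon/2$. The lemma gives $P(1,0)=\langle\varepsilon/2\rangle=1/2$, $P(0,0)=\langle1-\varepsilon\rangle=0$ and $P(1,1)=\langle\varepsilon^2/4\rangle=0$. The last equation shows how $\varepsilon^2=0$ expresses mutual exclusion.

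## 3. Updating in DP-Singly Connected Networks with Null Evidence

Let $G$ be DP-singly connected, and let $A_i$ consist of $i$ and its ancestors in $G$. The tables of the nodes in $A_i$ involve only variables in $A_i$, so we can define
$$\pi_i(x_i)=\sum_{x_{A_i\setminus\{i\}}}\ \prod_{l\in A_i}\widetilde M_l .$$

The sets $A_j$, for $j\in Pa(i)$, partition $A_i\setminus\{i\}$, because a node in two of them would have two directed paths to $i$. The distributive law therefore gives
$$\pi_i(x_i)=\sum_{x_{Pa(i)}}\widetilde M_i\prod_{j\in Pa(i)}\pi_j(x_j). \tag{3}$$

The dual tables are normalized: $\sum_{x_l}\widetilde M_l=1+\varepsilon(p_l-p_l)=1$. So if we sum the variables outside $A_i$ out of $\prod_{l=1}^n\widetilde M_l$, in reverse topological order, each step just deletes one table. Hence $\pi_i(a)$ is the sum of $\prod_{l=1}^n\widetilde M_l$ over all $x$ with $x_i=a$. By Lemma 1,
$$P(X_i=a)=\langle\pi_i(a)\rangle. \tag{4}$$

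> **Dual-DPSC**
> 1. Form the dual tables by Eq. 2.
> 2. Compute the $\pi_i$ in topological order by Eq. 3.
> 3. Return $\langle\pi_i(a)\rangle$ for all $i$ and $a$.

Figure 1: Updating with a selector and null evidence.

**Theorem 1** ([4, Theorem 1]) *Suppose that $G$ is DP-singly connected, and that its in-degrees and the sizes $|D(X_i)|$ are bounded by a constant. Then* Dual-DPSC *finds all marginals $P(X_i)$ of $\mathcal B$ in time $O(n)$.*

**Proof:** Correctness is Eq. 4. There are $O(n)$ arcs, so a topological order is found in time $O(n)$. Eqs. 2 and 3 take constant time per node. □

## 4. Updating in Polytrees with Conjunctive Evidence

Now let $G$ be a polytree. We may assume that it is connected. Otherwise, choose a parentless node in each component, and join the chosen nodes in a directed path whose arcs the tables ignore. This creates no cycle and gives each chosen node at most one parent.

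Let $e_i(a)$ be 0 if $E$ assigns $X_i$ a value other than $a$, and 1 otherwise. Put $f_i=e_i(x_i)\widetilde M_i$, and
$$Z_i(a)=\sum_{x:\,x_i=a}\ \prod_{l=1}^n f_l. \tag{5}$$
Summing Lemma 1 over the assignments that agree with $E$ and have $x_i=a$, we get
$$P(X_i=a,\,E)=\langle Z_i(a)\rangle. \tag{6}$$

The selector plays no further part. The sums $Z_i$ can be computed by standard sum-product propagation [1, 8], which we prove in full. Sections 4.1 and 4.2 use only the fact that each $f_i$ is a table on $F_i$ with entries in a commutative ring.

### 4.1 Computing the Messages

Let $N(i)$ be the set of parents and children of $i$. Deleting the arc between neighbors $i$ and $j$ cuts $G$ in two. Let $T_{j\to i}$ be the part containing $j$. Let $u=u(i,j)$ be the tail of the deleted arc, that is, whichever of $i$ and $j$ is the parent. The tables of the nodes in $T_{j\to i}$ involve only variables in $T_{j\to i}\cup\{u\}$, so we can define the message
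$$\mu_{j\to i}(x_u)=\sum_{x_{T_{j\to i}\setminus\{u\}}}\ \prod_{l\in T_{j\to i}}f_l .$$

**Lemma 2** *For every node $i$,*
$$Z_i(x_i)=\sum_{x_{Pa(i)}}f_i\prod_{l\in N(i)}\mu_{l\to i}, \tag{7}$$
*and for every $j\in N(i)$, with $u=u(i,j)$,*
$$\mu_{i\to j}(x_u)=\sum_{x_{F_i\setminus\{u\}}}f_i\prod_{l\in N(i)\setminus\{j\}}\mu_{l\to i}. \tag{8}$$

**Proof:** The branches $T_{l\to i}$, for $l\in N(i)$, partition the nodes other than $i$. For each $l$ we have $u(i,l)\in F_i$ and $T_{l\to i}\setminus\{u(i,l)\}=T_{l\to i}\setminus F_i$. So once $x_{F_i}$ is fixed, the tables of different branches share no free variable, and summing the product of the tables of branch $l$ over its free variables gives $\mu_{l\to i}$. Applying the distributive law to $f_i$ and all the branches gives Eq. 7. Applying it to $T_{i\to j}$, which consists of $i$ and the branches with $l\ne j$, gives Eq. 8. □

### 4.2 Scheduling the Messages

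Write $|f_i|$ for the number of entries of $f_i$.

**Lemma 3** *All messages and all sums $Z_i$ can be computed with $O\big(\sum_i(|N(i)|+1)\,|f_i|\big)$ operations.*

**Proof:** Choose any node as a pivot and make two sweeps. In the first, visit the other nodes by decreasing distance from the pivot, and let each compute its message toward the pivot. In the second, visit all nodes by increasing distance, and let each node $i$ compute $Z_i$ and its remaining messages. In both sweeps, the messages required by Eqs. 7 and 8 are already available.

Consider a visit to $i$. For each assignment $x_{F_i}$, the incoming messages in use are ring elements $y_1,\dots,y_r$, with $r\le|N(i)|$. We need their product, and in the second sweep also the $r$ products that omit one factor. Compute all prefixes $y_1\cdots y_t$ and all suffixes $y_t\cdots y_r$. Each required product is a prefix times a suffix, with empty products equal to 1. It is then multiplied by the entry of $f_i$ and added to one entry of $Z_i$ or of an outgoing message. This takes $O(r+1)$ operations per assignment. □

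### 4.3 The Dual-Polytree Algorithm

> **Dual-Polytree**
> 1. Form the tables $f_i=e_i\widetilde M_i$ by Eq. 2.
> 2. Compute all $Z_i$ by Eqs. 7 and 8, in two sweeps.
> 3. Return $\langle Z_i(a)\rangle\big/\sum_b\langle Z_i(b)\rangle$ for all $i$ and $a$.

Figure 2: Updating with a selector and conjunctive evidence.

**Theorem 2** (Main theorem; [4, Theorem 7]) *Suppose that $G$ is a polytree, and that its in-degrees and the sizes $|D(X_i)|$ are bounded by a constant. For any conjunctive evidence $E$ with $P(E)>0$,* Dual-Polytree *finds all marginals $P(X_i\mid E)$ of $\mathcal B$ in time $O(n)$.*

**Proof:** By Eq. 6, the returned ratio is $P(X_i=a,E)/P(E)$. Every table has bounded size and $\sum_i|N(i)|=2(n-1)$. So by Lemma 3, step 2 takes $O(n)$ operations on dual numbers, each of constant cost. Steps 1 and 3 take constant time per node. □

The algorithm divides only by $P(E)$. Zeros in the tables or in the prior of $S$ therefore need no special treatment, and impossible evidence is detected in step 3.

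### 4.4 Extensions

*The posterior of the selector.* Run the two sweeps on the real tables $f_i=e_iM_i$. Then $P(E\mid S=\perp)=\sum_aZ_1(a)$. Forcing $X_i=a$ changes only $f_i$, and the messages into $i$ do not depend on $f_i$. Hence Eq. 7 gives
$$P(E\mid S=(i,a))=e_i(a)\sum_{x_{Pa(i)}}\ \prod_{l\in N(i)}\mu_{l\to i}\,\Big|_{x_i=a}. \tag{9}$$
All these likelihoods together take time $O(n)$, and Bayes' rule yields $P(S\mid E)$.

*A selector with parents.* As in [4, Section 4.4], suppose that $S$ and its non-descendants form a polytree $T$, joined to $G$ only by the arcs leaving $S$. Assume that all in-degrees, and all domains except that of $S$, are bounded. Split the evidence into $E_T$ and $E_G$. We require that $G$ be a polytree, or that it be DP-singly connected with $E_G$ empty.

Within $T$, the node $S$ has a bounded number of neighbors and a table of size $O(n)$. Lemma 3, over the reals, therefore gives $P(S\mid E_T)$ in time linear in the size of the network. Since $P(x\mid E_T)=\sum_sP(s\mid E_T)P(x\mid s)$, we update $G$ by Theorem 1 or 2, with $P(S\mid E_T)$ as the prior. To update $T$, multiply the table of $S$ by $P(E_G\mid S)$ and apply Lemma 3 again. This factor is 1 if $E_G$ is empty, and is otherwise computed as in the previous paragraph on the selector's posterior.

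## 5. Discussion

### 5.1 Applications

Selectors were introduced in [4] to predict which parts of a multimedia document should be fetched ahead of a user's next choice. By Lemma 1, such a system needs no special inference procedure. It can run division-free propagation with each number replaced by a pair.

If cancellation in floating-point arithmetic is a concern, the subtraction in Eq. 2 can be avoided on polytrees. Use the tables $M_i+\varepsilon q_i(x_i)$, and read the result $b+c\varepsilon$ as $P(S=\perp)\,b+c$. Expanding the product again gives Eq. 1, and Section 4 never uses normalization of the dual tables.

### 5.2 Related work

Theorems 1 and 2 are due to Domshlak and Shimony [4], and theirs are the only earlier proofs we know of. Their polytree algorithm propagates probabilities *conditioned* on the location of the selection. Each location needs its own independence argument and its own normalizing terms. The resulting denominators are the reason that their algorithm is listed for strictly positive distributions, with zeros discussed separately. Here the multiplication rule for dual numbers enumerates the locations, and Eqs. 2 and 6–8 take the place of their Equations 7–29. Their time analysis also counts a bounded number of terms per equation, although several equations range over the children of a node. The prefix and suffix products in Lemma 3 account for any number of children.

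The tools we use are not new. Equation 3 is the $\pi$ recursion of Kim and Pearl [7, 11]. Lemmas 2 and 3, including the prefix and suffix device, are standard facts about sum-product propagation; see Aji and McEliece [1] and Kschischang, Frey and Loeliger [8]. Computing with dual numbers is forward-mode automatic differentiation [12], and the same arithmetic appears as the expectation semiring of Eisner [5] and of Li and Eisner [10].

The closest technique is that of Ilić, Stanković and Todorović [6]. They run sum-product over this ring on cycle-free factor graphs to obtain entropies and gradients, and they state the product expansion that we use in Lemma 1. Lefebvre and Nuel [9] propagate polynomials through Bayes networks to obtain derivatives of the likelihood. What we add is that a selector has exactly this algebraic form, with tables that remain normalized.

Lemma 1 can also be read in the differential framework of Darwiche [3], in which the probability of an event is a polynomial that is linear in each table. Such a polynomial equals its first-order Taylor approximation whenever only one table is changed. Averaging over a selector therefore takes one value and one directional derivative.

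### 5.3 Algorithm generalizations

Section 5.3 of [4] proposes several directions for further work, and the reduction addresses two of them.

The first is general topology. Lemma 1 and Eq. 6 hold for every acyclic $G$. Take any procedure that computes the sums in Eq. 5 over an arbitrary commutative ring, such as division-free join-tree propagation [1]. Run over the dual numbers, it updates the network with a selector, and its cost grows by only a constant factor.

The second is the use of $m$ selectors, for which [4] suggests, without proof, a running time of $nK^m$ with $K$ a small constant. A rule is needed for the case where several selectors force the same node. We let the one with the largest index prevail, as when a later user action overrides an earlier one.

**Theorem 3** *With $m$ independent root selectors $S_1,\dots,S_m$ under this rule, the marginals in Theorems 1 and 2 can be computed in time $O(3^mn)$.*

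The proof uses one symbol $\varepsilon_r$ per selector and is given in the Appendix.

## 6. Summary

A selector alters at most one table of a Bayes network. Its whole effect is captured by replacing each table $M_i$ with $M_i+\varepsilon(q_i-p_iM_i)$, where $\varepsilon^2=0$, and adding the two coefficients of the result. Both linear-time theorems of Domshlak and Shimony then follow from ordinary propagation on the network without the selector. The same reduction applies to join trees and to several independent selectors.

## Appendix

This appendix is needed only for Theorem 3.

**Proof of Theorem 3:** Work in the ring $\mathbb R[\varepsilon_1,\dots,\varepsilon_m]/(\varepsilon_1^2,\dots,\varepsilon_m^2)$. An element has one coefficient for each subset of $\{1,\dots,m\}$, and $\langle\cdot\rangle$ now denotes the sum of all coefficients. A multiplication costs $O(3^m)$, since there are $3^m$ ordered pairs of disjoint subsets.

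Define $q_{r,i}$ and $p_{r,i}$ from $S_r$ as in Section 2. For an assignment $x$, put
$$\phi_{r,i}(y)=y+\varepsilon_r\big(q_{r,i}(x_i)-p_{r,i}\,y\big),\qquad g_{r,i}=\phi_{m,i}\circ\cdots\circ\phi_{r+1,i},$$
where $g_{m,i}$ is the identity. Let $\widetilde M_i=g_{0,i}(M_i)$. Applying $\phi_{r,i}$ keeps a table normalized and costs $O(2^r)$ per entry. So it suffices to show that $P(x)=\langle\prod_i\widetilde M_i\rangle$, after which the proofs of Theorems 1 and 2 apply with $O(3^m)$ time per ring operation.

We use the following form of Lemma 1. Let $y_1,\dots,y_n$ be fixed ring elements. Let $\Delta_1,\dots,\Delta_n$ be random ring elements, at most one of which is nonzero in each outcome. If none of these elements involves $\varepsilon_r$, then
$$\mathbb E\Big\langle\prod_i(y_i+\Delta_i)\Big\rangle=\Big\langle\prod_jy_j+\sum_i\mathbb E[\Delta_i]\prod_{j\ne i}y_j\Big\rangle=\Big\langle\prod_i\big(y_i+\varepsilon_r\mathbb E[\Delta_i]\big)\Big\rangle. \tag{10}$$
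The last step uses $\varepsilon_r^2=0$, and $\langle\varepsilon_rz\rangle=\langle z\rangle$ for $z$ free of $\varepsilon_r$.

Let $Y_{r,i}$ be the entry at $x$ of the table of node $i$ after $S_1,\dots,S_r$ have acted. Thus $Y_{0,i}=M_i$. If $S_r=(i,a)$, then $Y_{r,i}$ is the indicator of $x_i=a$. If $S_r$ does not force $i$, then $Y_{r,i}=Y_{r-1,i}$. Put
$$W_r=\mathbb E\Big\langle\prod_ig_{r,i}(Y_{r,i})\Big\rangle .$$
Then $W_m=P(x)$ and $W_0=\langle\prod_i\widetilde M_i\rangle$, so it remains to show that $W_r=W_{r-1}$ for $1\le r\le m$.

The map $g_{r,i}$ has the form $y\mapsto\alpha_iy+\beta_i$, where $\alpha_i$ and $\beta_i$ are free of $\varepsilon_r$. Condition on $S_1,\dots,S_{r-1}$, and take
$$y_i=g_{r,i}(Y_{r-1,i}),\qquad\Delta_i=\alpha_i\,(Y_{r,i}-Y_{r-1,i}).$$
Then $y_i+\Delta_i=g_{r,i}(Y_{r,i})$. At most one $\Delta_i$ is nonzero, because $S_r$ forces at most one node. By independence of the selectors, $\mathbb E[\Delta_i]=\alpha_i\big(q_{r,i}(x_i)-p_{r,i}Y_{r-1,i}\big)$, so
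$$y_i+\varepsilon_r\mathbb E[\Delta_i]=g_{r,i}\big(\phi_{r,i}(Y_{r-1,i})\big)=g_{r-1,i}(Y_{r-1,i}).$$
Applying Eq. 10 and averaging over $S_1,\dots,S_{r-1}$ gives $W_r=W_{r-1}$. □
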